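\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}
\title{Zero-Delay Joint Source-Channel Coding on a Gaussian MAC
with a Loss Bounded Uniformly in Covariance and SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the transmission of $M$ jointly Gaussian samples, held by
separate encoders, in one use of a Gaussian multiple access channel. A code is
constructed whose mean-squared error is at most $C\log^3(M+1)$ times Shannon's
bound for cooperating encoders with unlimited delay and the same received power.
The constant $C$ is absolute, and the result holds for every covariance matrix
and every signal-to-noise ratio (SNR). When average transmit power is constrained
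instead, a beamforming factor enters, and the loss to the best code of any length
is $O(M)$. For sources with equal variances and a common nonnegative correlation,
that loss is at most an absolute constant for all $M$, correlations and SNR. On
orthogonal channels, in contrast, the loss of zero-delay coding is shown to be
unbounded already for two sources. The code uses interference to multiply
low-order digits by a prediction error that no encoder knows, so that an overload
destroys only low-order digits. The constants are very large, and the code is not
proposed for implementation.
\end{abstract}

\section{Introduction}
We consider joint source-channel coding (JSCC) for $M$ sensors that observe
correlated Gaussian samples and share a Gaussian multiple access channel (GMAC).
Each sensor maps its current sample to one channel input, and the receiver
estimates all $M$ samples from the noisy sum. The usual benchmark is Shannon's
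bound for a single encoder that sees all sources and may wait indefinitely. The
question is how much is lost by giving up both cooperation and delay.

Uncoded transmission is optimal for recovering the common part of symmetric
sources~\cite{Gastpar}, and for recovering two sources at low
SNR~\cite{LT}, but its distortion levels off as the SNR grows. Floor \emph{et
al.} proposed nonlinear zero-delay codes for two sources~\cite{Floor2}, and the
\emph{Distributed Quantizer Linear Coder} (DQLC) for $M$ equally correlated
sources~\cite{FloorM,FloorJ}. Their high-SNR analysis predicts a constant gap to
the bound, and they ask how the gap of zero-delay codes must depend on $M$. That
analysis fixes a guard distance of about four standard deviations and neglects
the remaining threshold errors, so it is an approximation rather than a bound.
Later work optimized such mappings numerically and extended them to fading
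channels~\cite{Kron,Fresnedo}. To our knowledge, no bound on the loss that is
uniform in correlation and SNR was known, even for $M=2$.

Uniformity is the difficult part. For a fixed nonsingular covariance, ignoring
the correlation costs only a fixed factor at high SNR, but this factor diverges
as the covariance becomes singular. To exploit correlation, an encoder must omit
the leading digits that the receiver can predict, as modulo and integer-forcing
quantizers do~\cite{OE}. When the prediction fails, the modulo operation
overloads and the error is large. The margin against overload must therefore grow
with the resolution. For nested lattices of fixed dimension, this is known to
give a gap that grows with the rate~\cite{Liu}.

Our main contribution is a code for the GMAC that avoids this growth, called the
\emph{Distributed Quantizer with Overload Tests} (DQOT). For every covariance and
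SNR it is within a factor $O(\log^3(M+1))$ of the cooperative bound at equal
received power. In the symmetric model of~\cite{FloorM}, it and uncoded
transmission together come within an absolute constant of the best code of any
length at equal transmit power. We also prove that on orthogonal channels every
zero-delay code has a loss that grows without bound along a sequence of
correlations and SNRs. Interference is thus what makes a uniform bound possible.

Several ingredients are borrowed. Digit interleaving goes back to
Shannon~\cite{Shannon}, and guard digits against noise appear in~\cite{TK}.
Multiplying shared values through additive masks is familiar from secure
computation~\cite{Beaver}, and computing in memory that already holds other data
is the idea of catalytic computation~\cite{Catalytic}. Sensors are selected by
spectral sparsification~\cite{BSS}, in the manner of~\cite{BDM}. The new
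ingredient is an infinite family of error-free overload tests whose total cost is
a bounded number of bits per encoder.

Section~\ref{sec:problem} gives the model, the lower bound and the main results.
Section~\ref{sec:code} constructs the DQOT and calculates its power and
distortion. Section~\ref{sec:snr} compares it with the bound at arbitrary SNR.
Section~\ref{sec:orth} treats orthogonal channels, and Section~\ref{sec:summary}
concludes.

\section{Problem statement and bounds}\label{sec:problem}
\subsection{Problem statement}
The source is $x=(x_1,\dots,x_M)\sim\mathcal N(0,K)$, independent over time. The
matrix $K\ne0$ is known to all nodes and has eigenvalues
$\lambda_1\ge\dots\ge\lambda_M\ge0$. The \emph{symmetric case} is that of unit
variances and a common correlation $\rho\in[0,1]$. There
$\lambda_1=1+(M-1)\rho$, and the other eigenvalues equal $1-\rho$.

A zero-delay code consists of encoders $f_m:\mathbb R\to\mathbb R$ and a decoder
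that forms $\hat x$ from
\[
z=\sum_{m=1}^M f_m(x_m)+n,
\]
where $n\sim\mathcal N(0,1)$ is independent of $x$. Its distortion is
$D=\EE\|x-\hat x\|^2/M$. Let $D_0(P)$ be the infimum of $D$ under the average
power constraint $\sum_m\EE f_m(x_m)^2\le MP$. Let $D_\infty(P)$ be the same
infimum over distributed codes of all block lengths, with one channel use per
source vector.

The \emph{amplitude} of a code is $\sum_m\sup|f_m|$. If it is at most $\sqrt S$,
then the total transmit power and the received signal power are both at most $S$.
Logarithms are natural. The letter $C$ denotes an absolute constant that may
change from line to line, while $C_0,C_1,\ldots\ge1$ are fixed absolute constants.

\subsection{Distortion lower bound}
For $\theta>0$ put
\[
\varphi(\theta)=\sum_i\min(\lambda_i,\theta),\qquad
R(\theta)=\frac12\sum_i\log\max(1,\lambda_i/\theta).
\]
For $S>0$, let $\theta_S\in(0,\lambda_1)$ solve $R(\theta_S)=\frac12\log(1+S)$,
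and define
\[
D^*(S)=\varphi(\theta_S)/M,\qquad \nu(S)=\varphi(\theta_S)/\theta_S\in[1,M].
\]
By reverse water-filling~\cite{CT}, $D^*(S)$ is the least distortion with
cooperating encoders, unlimited delay and received power $S$. The number $\nu(S)$
is the effective dimension of the source. It equals $M$ when
$\theta_S\le\lambda_M$. The next bound is that of~\cite{LT,FloorM}.

\begin{proposition}\label{prop:lb}
For every $K$, $D_\infty(P)\ge D^*(M^2P)$. In the symmetric case,
$D_\infty(P)\ge D^*(\lambda_1MP)$.
\end{proposition}
\begin{IEEEproof}
By the Cauchy--Schwarz inequality, the received signal has average variance at
most $M^2P$. In the symmetric case, any functions of two different source blocks
have correlation at most $\rho$~\cite{Wits}, which improves this to
$(1+(M-1)\rho)MP$. Now compare $R$ with the channel capacity.
\end{IEEEproof}

The following lemma converts rate into distortion.

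\begin{lemma}\label{lem:wf}
For $0<\theta\le d\le\lambda_1$,
\[
2R(\theta)-2R(d)\ge\frac{\varphi(d)}{d}\log\frac{\varphi(d)}{\varphi(\theta)}.
\]
\end{lemma}
\begin{IEEEproof}
The left side equals $\int_\theta^d\varphi'(t)t^{-1}\,dt$. Since $\varphi(t)/t$
is nonincreasing, $t^{-1}\ge(\varphi(d)/d)/\varphi(t)$ for $t\le d$.
\end{IEEEproof}

\subsection{Main results}
\begin{theorem}\label{th:general}
For all $M$, $K$ and $S>0$ there is a zero-delay code of amplitude at most
$\sqrt S$ with
\begin{equation}\label{e:main}
D\le C\log^3\big(1+\nu(S)\big)\,D^*(S).
\end{equation}
Consequently, for all $P>0$ and with $\nu=\nu(MP)$,
\begin{equation}\label{e:tx}
\frac{D_0(P)}{D_\infty(P)}\le CM^{1/\nu}\log^3(1+\nu).
\end{equation}
\end{theorem}

The factor $M^{1/\nu}$ allows for coherent combining in the competing code. It is
at most $e$ when $\nu\ge\log M$. Treating $\nu\le2$ and $\nu>2$ separately shows
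that the right side of~\eqref{e:tx} is always $O(M)$.

\begin{theorem}\label{th:sym}
In the symmetric case, for all $M$, $\rho\in[0,1]$ and $P>0$, there is a
zero-delay code with $\EE f_m(x_m)^2\le P$ for every $m$ and
\[
D\le C\,D^*(\lambda_1MP)\le C\,D_\infty(P).
\]
\end{theorem}

\begin{theorem}\label{th:orth}
Consider the symmetric case with $M=2$, $\rho=1-N^{-2}$ and $P=N^2$, where
$N\ge4$ is a power of two. Replace the GMAC by the channels $z_m=f_m(x_m)+n_m$,
$m=1,2$, with independent $\mathcal N(0,1)$ noises. Then long codes achieve
$D\le4N^{-3}$, while every zero-delay code has
\[
D\ge C^{-1}N^{-3}\sqrt{\log N}.
\]
\end{theorem}

A GMAC with $P=N^4$ has the same total capacity as these two channels, up to an
additive constant. On it, Theorem~\ref{th:sym} gives $D\le CN^{-3}$ at zero delay.

\section{Distributed nonlinear JSCC: DQOT}\label{sec:code}
We first let $k$ encoders hold integers $q_1,\dots,q_k$. A \emph{predictor of
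width} $w\le k$ consists of numbers $\sigma_1\ge\dots\ge\sigma_k\ge1$ and a lower
triangular $k\times k$ matrix $A=(\alpha_{ji})$ with unit diagonal. We require
that each column of $A$ have at most $w$ nonzero entries, and that all entries of
$A$ and $A^{-1}$ be at most $2^k$ in absolute value. The normalized prediction
errors are
\[
t_j(q)=\frac1{\sigma_j}\sum_{i\le j}\alpha_{ji}q_i,\qquad
t(q)=\big(t_1(q),\dots,t_k(q)\big).
\]

\begin{proposition}\label{prop:det}
For every predictor there are maps $F_j:\ZZ\to\{0,1,2,\dots\}$ with
\begin{equation}\label{e:amp}
\sum_j\max F_j\le C^k\prod_j\sigma_j
\end{equation}
such that $F(q)=\sum_jF_j(q_j)$ has the following properties for all
$q,q'\in\ZZ^k$.
\begin{enumerate}
\item[(i)] If $\|t(q)\|,\|t(q')\|\le\sqrt k$ and $F(q)=F(q')$, then $q=q'$.
\item[(ii)] If $r\ge\sqrt k$ and $\|t(q)\|$, $\|t(q')\|$ and $|F(q)-F(q')|$ are
all at most $r$, then
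\[
\|q-q'\|\le\exp\big(C_0(k+w\log^3(2+r))\big).
\]
\end{enumerate}
\end{proposition}

The point is that the bound in (ii) does not depend on the $\sigma_j$.

The mechanism is visible with two encoders. Encoder~1 holds a low-order digit
$\xi$ and a number $a_1$. Encoder~2 holds low-order digits $\mu,y$ and a number
$a_2$. The channel can deliver the sums $\xi+\mu$ and $y+a_2\mu-a_1\xi$. A
receiver that knows $a_1$ obtains from them $y+c\mu$, where $c=a_1+a_2$. We make
$c$ an affine function of the prediction error. When that error is small,
$y+c\mu$ is an ordinary two-digit number, and all three digits are recovered.
Near one chosen large value of the error, $c$ collapses. The digits are then
lost, but the room they leave exposes a label that resolves the overload.

\subsection{Formulation of the encoders}
\emph{Registers.} A \emph{register of size} $X$ is a sum of nonnegative integer
contributions, one from each encoder, whose maxima add up to less than $X$. The
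contribution of encoder $j$ depends only on $q_j$. Given an ordered list of
registers, let $F$ be the number that has them as its mixed-radix digits. Then
$F=\sum_jF_j(q_j)$, the value of $F$ determines every register, and
$\sum_j\max F_j$ is less than the product of the sizes.

\emph{Levels.} Let $\gamma=9/8$. For each level $s\ge1$ put
\[
N_s=s+140,\qquad Y_s=100ks^3,\qquad Q_s=32(Y_s+4k).
\]
Let $\mathcal M_s$ be the set of words in $\{0,\dots,31\}^{N_s}$ that contain all
32 letters. By the union bound,
\begin{equation}\label{e:masks}
|\mathcal M_s|\ge32^{N_s}\big(1-32e^{-N_s/32}\big)
\ge32^{N_s}\big(1-\tfrac12e^{-s/32}\big).
\end{equation}
Put $B_s=|\mathcal M_s|\,Y_s^{(w+2)N_s}$, $\Delta_s=B_1\cdots B_s$ and
$\Delta_0=1$. A \emph{level-$s$ digit} is an element of $\{0,\dots,B_s-1\}$. We
identify it with a \emph{mask} $\mu\in\mathcal M_s$ together with $w+2$ words in
$\{0,\dots,Y_s-1\}^{N_s}$. Two of these words are called $y$ and $v$, and the
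other $w$ are \emph{carriers}.

For $r\ge0$, let $L(r)$ be the least positive integer such that
\begin{equation}\label{e:L}
\gamma^s\ge102s^3(r+1)\quad\text{for all }s\ge L(r).
\end{equation}
Then $L$ is nondecreasing, $L(r)\le C\log(2+r)$ and $\gamma^{L(r)-1}>r+1$. Also
$\log\Delta_s\le Cws^2\log(2ks)$, so
\begin{equation}\label{e:depth}
\log\Delta_{L(r)}\le Cw\log^3(2+r)\qquad(r\ge\sqrt k).
\end{equation}

\emph{Digits.} Let $\ell_j$ be the largest $s\ge L(\sqrt k)$ with
$k2^k\Delta_s\le\sigma_j$. Encoder $j$ is \emph{large} if such an $s$ exists.
Otherwise it is \emph{small}, and we set $\ell_j=0$. Note that
$\ell_1\ge\dots\ge\ell_k$. A large encoder writes
\[
q_j=\Delta_{\ell_j}(H_jh_j+e_j)+\sum_{s=1}^{\ell_j}d_{j,s}\Delta_{s-1},
\qquad H_j=\lceil4\sigma_j/\Delta_{\ell_j}\rceil,
\]
where $d_{j,s}$ is a level-$s$ digit, $0\le e_j<H_j$ and $h_j\in\ZZ$. It sends
$e_j$ in a register of size $H_j$. The unbounded part $h_j$ gets no register of
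its own.

Write $[q_i]_s=\Delta_s\lfloor q_i/\Delta_s\rfloor$, and apply this to vectors
coordinatewise. For large $j$ put $\bar t_j=t_j([q]_{\ell_j})$. The choice of
$\ell_j$ gives
\begin{equation}\label{e:trunc}
|\bar t_j-t_j(q)|\le k2^k\Delta_{\ell_j}/\sigma_j\le1.
\end{equation}

\emph{Tests.} There is a test $(j,s)$ for each large $j$ and each
$1\le s\le\ell_j$. Within a test we drop the subscript $s$ from $Y$ and $Q$. Let
$\mu,y,v$ be the words of $d_{j,s}$. Let the \emph{label} $b\in\{0,1\}^{N_s}$ be
the binary expansion of $h_j\bmod2^{N_s}$.

Each encoder $i$ in $I_j=\{i<j:\alpha_{ji}\ne0\}$ assigns to the test one carrier
$\xi^{(i)}$ of $d_{i,s}$. This digit exists because $\ell_i\ge\ell_j$. Different
tests get different carriers. An encoder lies in at most $w-1$ of the sets $I_j$,
so at least one of its carriers stays unused at every level.

Each $i\in I_j\cup\{j\}$ computes from its own $q_i$ the integer
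\[
a_i=\left\lfloor(Y+2k)\left(\mathbf 1_{i=j}
-\frac{\alpha_{ji}[q_i]_{\ell_j}}{\sigma_j(-\gamma)^s}\right)\right\rfloor.
\]
The \emph{gain} $c=\sum_ia_i$ then satisfies
\begin{equation}\label{e:gain}
\left|c-(Y+2k)\left(1-\frac{\bar t_j}{(-\gamma)^s}\right)\right|\le k.
\end{equation}
The registers of the test are the letters of the words
\begin{align}
Z^{(i)}&=\xi^{(i)}+\mu\qquad(i\in I_j),\label{e:Z}\\
W&=Qv+\Big(y+a_j\mu+\frac Q2b\Big)_Q+\sum_{i\in I_j}\big(-a_i\xi^{(i)}\big)_Q,
\label{e:W}
\end{align}
where $(\cdot)_Q$ is the letterwise residue in $\{0,\dots,Q-1\}$. Letters of
$Z^{(i)}$ get size $Y+32$, and letters of $W$ get size $Q(Y+k)$. The word $v$
absorbs the overflow of the modular sum at little cost. Each letter of an unused
carrier is sent alone, also in a register of size $Y+32$.

\emph{Checks.} We add two registers from Lemma~\ref{lem:hash} in the Appendix.
For a given finite set $\mathcal D$ of nonzero integer vectors, that lemma
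provides a register of size $3k^2|\mathcal D|$ that distinguishes any two inputs
whose difference is in $\mathcal D$.

The first check acts on the vector of all mask letters. Its set $\mathcal D_1$
consists of the nonzero vectors with entries in $\{-31,\dots,31\}$ that, for some
$q$ with $\|t(q)\|\le\sqrt k$, vanish at all levels $s\ge L(|t_j(q)|)$ of each
large encoder $j$. The second check acts on the $q_j$ of the small encoders. Its
set $\mathcal D_2$ consists of the nonzero $\delta\in\ZZ^k$ that vanish on the
large encoders and satisfy $\|t(\delta)\|\le2\sqrt k$.

\emph{Order.} For $s=1,\dots,\ell_1$, the $s$th least significant place of $F$
holds one letter of an unused level-$s$ carrier of encoder~1. All other registers
lie above these places, in any order.

\subsection{Power calculation}
We prove~\eqref{e:amp}. At level $s$, charge a large encoder for the registers
that contain its $w$ carriers and for the word $W$ of its own test.
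By~\eqref{e:masks} and $w\le k$, the product of these sizes divided by $B_s$ is
\begin{align*}
\frac{(Y_s+32)^{wN_s}\big(Q_s(Y_s+k)\big)^{N_s}}{B_s}
&=\frac{32^{N_s}}{|\mathcal M_s|}\Big(1+\frac{32}{Y_s}\Big)^{wN_s}
\Big(1+\frac{4k}{Y_s}\Big)^{N_s}\Big(1+\frac{k}{Y_s}\Big)^{N_s}\\
&\le\exp\Big(e^{-s/32}+\frac{37(s+140)}{100s^3}\Big).
\end{align*}
The exponents are summable over $s$. Including the register for $e_j$, a large
encoder therefore contributes a factor at most
$CH_j\Delta_{\ell_j}\le5C\sigma_j$, however many levels it has.

For the first check, let $\|t(q)\|\le\sqrt k$ and $s_j=L(|t_j(q)|)$. Since
$s_j^2\le C(1+t_j(q)^2)$, we have $\sum_js_j^2\le Ck$. There are at most $C^k$
such integer sequences. Each leaves at most $141\sum_js_j^2$ letters free, with
63 values per letter. Hence $|\mathcal D_1|\le C^k$.

For the second check,
$|\mathcal D_2|\le e^{4k}\sum_\delta e^{-\|t(\delta)\|^2}$, where $\delta$ ranges
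over integer vectors supported on the small encoders. Sum over the coordinates in
decreasing order, using
$\sum_{p\in\ZZ}e^{-(p-a)^2/\sigma^2}\le1+\sqrt\pi\sigma\le3\sigma$ for real $a$
and $\sigma\ge1$. This gives
$|\mathcal D_2|\le e^{4k}\prod_{j\text{ small}}3\sigma_j$. Multiplying all sizes
proves~\eqref{e:amp}.

\subsection{Analysis of the channel output}
Fix $q,q'\in\ZZ^k$. Primes mark quantities computed from $q'$, and a quantity
\emph{agrees} if it is the same for $q$ and $q'$.

\begin{lemma}\label{lem:test}
Suppose that the registers of test $(j,s)$ agree, and that $[q_i]_{\ell_j}$
agrees for all $i<j$.
\begin{enumerate}
\item[(a)] If $\bar t_j/(-\gamma)^s\in[1/\gamma,\gamma]$ and
$|\bar t_j'|\le|\bar t_j|$, then the label agrees.
\item[(b)] If $[q_j]_{\ell_j}$ also agrees, and either $s\ge L(|t_j(q)|)$ or
$\mu=\mu'$, then $\mu,y,v$ and all carriers of the test agree.
\end{enumerate}
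\end{lemma}
\begin{IEEEproof}
By~\eqref{e:Z} and~\eqref{e:W},
$W+\sum_{i\in I_j}a_iZ^{(i)}\equiv y+c\mu+\frac Q2b\pmod Q$. The left side
agrees, so
\begin{equation}\label{e:read}
y+c\mu+\frac Q2b\equiv y'+c'\mu'+\frac Q2b'\pmod Q.
\end{equation}

(a) We have $|1-\bar t_j/(-\gamma)^s|\le1/8$ and
$|1-\bar t_j'/(-\gamma)^s|\le17/8$. Since $k\le Y/100$, \eqref{e:gain} gives
$|c|<0.14Y$ and $|c'|<3Y$. Every letter of $y-y'+c\mu$ is therefore less than
$6Y$ in absolute value. By~\eqref{e:read}, every letter of $c'\mu'$ lies within
$6Y$ of a multiple of $Q/2$.

The word $\mu'$ contains all 32 letters, so this holds for each of
$0,c',2c',\dots,31c'$. Since $Q/2\ge16Y$, the intervals of radius $6Y$ around the
multiples of $Q/2$ are at least $4Y$ apart. The progression has step less than
$3Y$, so it never leaves the interval around $0$. Thus every letter of
$y-y'+c\mu-c'\mu'$ is at most $12Y<Q/2$ in absolute value. Now~\eqref{e:read}
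forces $b=b'$.

(b) Here all $a_i$ and $b$ agree, so $y+c\mu\equiv y'+c\mu'\pmod Q$. If
$\mu=\mu'$, this gives $y=y'$. If $s\ge L(|t_j(q)|)$, then \eqref{e:L}
and~\eqref{e:trunc} give $(Y+2k)|\bar t_j|\gamma^{-s}\le k$. By~\eqref{e:gain},
$Y\le c\le Y+4k=Q/32$. Both sides of the congruence then have letters in $[0,Q)$
and so are equal. As $c\ge Y$, it follows that $\mu=\mu'$ and $y=y'$. In either
case, \eqref{e:Z} now shows that the carriers agree, and \eqref{e:W} that $v$
agrees.
\end{IEEEproof}

\begin{lemma}\label{lem:coarse}
Let $\|t(q)\|,\|t(q')\|\le r$ and $\ell_j\ge L(r)$. Suppose that $e_j$ and the
registers of all tests $(j,s)$ agree, and that $[q_i]_{\ell_j}$ agrees for all
$i<j$. Then $[q_j]_{\ell_j}$ agrees.
\end{lemma}
\begin{IEEEproof}
Suppose $h_j\ne h_j'$, and assume by symmetry that $|\bar t_j'|\le|\bar t_j|$.
Since $\bar t_j-\bar t_j'=(h_j-h_j')H_j\Delta_{\ell_j}/\sigma_j$,
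\[
4\le4|h_j-h_j'|\le2|\bar t_j|.
\]
The intervals $(-\gamma)^s[1/\gamma,\gamma]$, $s\ge1$, cover all real numbers of
absolute value at least $\gamma$. Choose one that contains $\bar t_j$. Then
$\gamma^{s-1}\le r+1$ by~\eqref{e:trunc}, so $s<L(r)\le\ell_j$ and test $(j,s)$
exists. Lemma~\ref{lem:test}(a) gives $h_j\equiv h_j'\pmod{2^{N_s}}$. But
$|h_j-h_j'|\le\gamma^{s+1}/2<2^{N_s}$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:high}
Under the hypotheses of Proposition~\ref{prop:det}(ii), with $L=L(r)$, the number
$[q_j]_L$ agrees for every $j$ with $\ell_j\ge L$.
\end{lemma}
\begin{IEEEproof}
We may assume $\ell_1\ge L$. Let $\Pi$ be the product of the sizes of the lowest
$L-1$ places of $F$, so that $\Pi\ge\gamma^{L-1}>r$. The lowest $L$ places
contribute less than $Y_L\Pi$ to $F$, and the rest of $F$ is a multiple of
$(Y_L+32)\Pi$. If the rest did not agree, we would have $|F(q)-F(q')|>32\Pi>r$.
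So all registers agree, except possibly unused carrier letters at levels up to $L$.

We show, for $s=\ell_1,\ell_1-1,\dots,L$, that $[q_j]_s$ agrees whenever
$\ell_j\ge s$. Suppose this is known for the encoders with $\ell_j>s$, which is
vacuous when $s=\ell_1$. Apply Lemma~\ref{lem:coarse} to the encoders with
$\ell_j=s$, in increasing order of $j$. This proves the statement for $s$.

If $s>L$, Lemma~\ref{lem:test}(b) now applies to every test at level $s$. The
unused carriers at that level agree as well, so all level-$s$ digits agree. Hence
$[q_j]_{s-1}$ agrees whenever $\ell_j>s-1$, and the induction continues.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:det}]
Put $\delta=q-q'$.

(ii) Let $L=L(r)\ge L(\sqrt k)$. If $\ell_j\ge L$, then $|\delta_i|<\Delta_L$ for
all $i\le j$ by Lemma~\ref{lem:high}, so $|(A\delta)_j|\le k2^k\Delta_L$.
Otherwise $\sigma_j<k2^k\Delta_L$, and
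$|(A\delta)_j|\le2r\sigma_j\le2rk2^k\Delta_L$. Applying $A^{-1}$ gives
$\|\delta\|\le2rk^{5/2}4^k\Delta_L$, and \eqref{e:depth} finishes the proof.

(i) All registers agree. Lemma~\ref{lem:high} with $r=\sqrt k$ shows that
$[q_i]_{\ell_j}$ agrees for all large $j$ and all $i\le j$. By
Lemma~\ref{lem:test}(b), the masks of encoder $j$ agree at all levels
$s\ge L(|t_j(q)|)$. The difference of the mask vectors is thus zero or in
$\mathcal D_1$, and the first check makes it zero. Lemma~\ref{lem:test}(b) now
applies to every test, so $\delta_j=0$ for all large $j$. Then $\delta$ is zero
or in $\mathcal D_2$, and the second check makes it zero.
\end{IEEEproof}

\subsection{Decoder and distortion calculation}
\begin{proposition}\label{prop:gauss}
Let $u\sim\mathcal N(0,\Sigma)$ in $\mathbb R^k$, and let a predictor of width
$w$ satisfy
\begin{equation}\label{e:fit}
A(I+\Sigma)A^T\preceq\operatorname{diag}(\sigma_1^2,\dots,\sigma_k^2).
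\end{equation}
Then there is a zero-delay code for $u$ with squared amplitude at most
$C_1^k\prod_j\sigma_j^2$ and
\[
\EE\|\hat u-u\|^2\le C\kappa k,\qquad \kappa=1+\frac wk\log^3(2+k).
\]
\end{proposition}
\begin{IEEEproof}
Put $\tau^2=128C_0\kappa$ and $g=3\tau\sqrt k$. Encoder $j$ rounds $u_j/\tau$ to
the nearest integer $q_j$ and sends $gF_j(q_j)$. Since $g\le C^k$, the amplitude
bound follows from~\eqref{e:amp}. The decoder outputs $\hat u=\tau\hat q$, where
$\hat q$ minimizes
\[
J(p)=\max\big\{\|t(p)\|,\ |z-gF(p)|/\tau\big\}
\]
over $p\in\ZZ^k$, with ties broken in a fixed order. A minimizer exists because
the linear map $t$ is invertible.

By~\eqref{e:fit}, the map $t$ has norm at most one and $t(u)$ has covariance at
most $I$. With $G^2=\|t(u)\|^2+n^2$, this gives
\[
J(\hat q)\le J(q)\le G/\tau+\sqrt k/2,\qquad \EE e^{G^2/4}\le2^{(k+1)/2}.
\]
If $G\le\tau\sqrt k/2$, then $J(\hat q)\le J(q)\le\sqrt k$ and
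$|F(\hat q)-F(q)|\le2/3$. Both values of $F$ are integers, so $\hat q=q$ by
Proposition~\ref{prop:det}(i).

Otherwise put $r=2G/\tau>\sqrt k$. Then $J(\hat q)\le J(q)\le r$ and
$|F(\hat q)-F(q)|\le r$, so Proposition~\ref{prop:det}(ii) applies. Write
$r=\beta\sqrt k$ with $\beta>1$. We have
$\log(2+r)\le(1+\log\beta)\log(2+k)$ and $(1+\log\beta)^3\le2\beta^2$. Hence
$k+w\log^3(2+r)\le2\kappa r^2$, and
\[
\|\hat q-q\|^2\le e^{4C_0\kappa r^2}=e^{G^2/8}.
\]
It follows that
\[
\EE\|\hat q-q\|^2\le\EE\big[e^{G^2/8}\mathbf 1_{G^2>\tau^2k/4}\big]
\le e^{-\tau^2k/32}\,\EE e^{G^2/4}\le e^{-4k}2^{(k+1)/2}\le1.
\]
Adding the rounding error gives $\EE\|\hat u-u\|^2\le2\tau^2(1+k/4)\le C\kappa k$.
\end{IEEEproof}

\section{Performance at arbitrary SNR}\label{sec:snr}
\subsection{Equal correlations: proof of Theorem~\ref{th:sym}}
Put $S=\lambda_1MP$, $\theta=\theta_S$ and $C_2=32C_1$.

Suppose first that $1-\rho\le C_2\theta$. Uncoded transmission,
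$f_m(x_m)=\sqrt P\,x_m$, with linear estimation gives
\[
MD=\frac{\lambda_1}{1+S}+(M-1)(1-\rho).
\]
Since $1+S=e^{2R(\theta)}\ge\lambda_1/\theta$, the first term is at most
$\theta$. Also $1-\rho\le C_2\min(1-\rho,\theta)$. Hence
$MD\le C_2\varphi(\theta)$.

Suppose instead that $d=C_2\theta<1-\rho$. Then $D^*(S)=\theta$ and
$\det K=\theta^M(1+S)$. Take $k=M$ and $u=x/\sqrt d$, with covariance
$\Sigma=K/d\succeq I$. We can write $I+\Sigma=aI+a'\mathbf 1\mathbf 1^T$ with
$a\ge1$ and $a'\ge0$.

Predict each sample by its predecessor, so that $(Aq)_1=q_1$ and
$(Aq)_j=q_j-q_{j-1}$ for $j>1$. Then $w\le2$, the entries of $A^{-1}$ are $0$ or
$1$, $AA^T\preceq4I$ and $A\mathbf 1=(1,0,\dots,0)^T$. So \eqref{e:fit} holds
with $\sigma_1^2=4a+a'$ and $\sigma_j^2=4a$ for $j>1$, and
\[
\prod_j\sigma_j^2\le4^M\det(I+\Sigma)\le8^M\det\Sigma=(8/C_2)^M(1+S).
\]
As $1+M^2P\ge1+S\ge C_2^M$, we have $P\ge1$ and $1+S\le2M^2P$. The code of
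Proposition~\ref{prop:gauss} therefore has squared amplitude at most
$4^{-M}\cdot2M^2P\le P$. Since $w\le2$, we have $\kappa\le C$, and
$D\le Cd\le C\,D^*(S)$. Proposition~\ref{prop:lb} completes the proof.
\hfill$\blacksquare$

\subsection{Arbitrary covariance: proof of Theorem~\ref{th:general}}
When only a few principal components matter, most sensors must stay silent. Fix
$d\in(0,\lambda_1]$ and put $p=\lceil\varphi(d)/d\rceil$, so that $1\le p\le M$
and $p\le2\varphi(d)/d$. We build a code for this $d$ and choose $d$ afterwards.

\emph{Selection of sensors.} Let the columns of $U\in\mathbb R^{M\times p}$ be
orthonormal eigenvectors for $\lambda_1,\dots,\lambda_p$. Write
$x=U\eta+\tilde x$ with $\eta=U^Tx$. The vectors $\eta$ and $\tilde x$ are
independent. At most $p$ eigenvalues are at least $d$, so
\[
\EE\|\tilde x\|^2=\sum_{i>p}\lambda_i\le\varphi(d)\le pd.
\]
Append the number $(\EE\tilde x_m^2)^{1/2}$ to row $m$ of $U$, and apply
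Theorem~\ref{th:bss} in the Appendix to these $M$ vectors in $\mathbb R^{p+1}$.
We obtain a nonnegative diagonal matrix $\Omega$, with $k\le4(p+1)\le8p$ nonzero
entries, such that
\begin{equation}\label{e:sel}
I\preceq U^T\Omega U\preceq9I,\qquad
\EE\|\Omega^{1/2}\tilde x\|^2\le9\varphi(d).
\end{equation}
Only these $k$ sensors transmit. They encode $u=\Omega^{1/2}x/\sqrt d$. We delete
the zero rows of $\Omega^{1/2}$ and write $\Sigma$ for the covariance of $u$.

\emph{Power.} Factor $I+\Sigma$ by Cholesky's method, choosing the largest
available pivot at each step and numbering the sensors accordingly. This gives
$I+\Sigma=A^{-1}\operatorname{diag}(\sigma_j^2)A^{-T}$ with
$\sigma_1\ge\dots\ge\sigma_k\ge1$. The unit lower triangular matrix $A^{-1}$ has
entries at most $1$ in absolute value, so those of $A$ are at most $2^k$. We thus
have a predictor of width $k$ that satisfies~\eqref{e:fit}, with
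$\prod_j\sigma_j^2=\det(I+\Sigma)$.

Split $\Sigma=\Sigma_1+\Sigma_2$ into the contributions of $\eta$ and $\tilde x$.
By concavity of $\log\det$ and~\eqref{e:sel},
\[
\log\det(I+\Sigma)\le\log\det(I+\Sigma_1)+\operatorname{tr}\Sigma_2
\le\sum_{i\le p}\log\Big(1+\frac{9\lambda_i}d\Big)+9p\le2R(d)+12p.
\]
So the code of Proposition~\ref{prop:gauss} has a squared amplitude $S'$ with
\begin{equation}\label{e:Sprime}
\log(1+S')\le2R(d)+C_3p.
\end{equation}

\emph{Distortion.} By~\eqref{e:sel}, $V=\Omega^{1/2}U$ has a left inverse $V^+$
of norm at most one. The receiver outputs $\hat x=\sqrt d\,UV^+\hat u$. Then
\[
\hat x-x=UV^+\big(\Omega^{1/2}\tilde x+\sqrt d\,(\hat u-u)\big)-\tilde x,
\]
and the two terms are orthogonal. Since $dk\le16\varphi(d)$,
\begin{equation}\label{e:Dd}
MD\le19\varphi(d)+2d\,\EE\|\hat u-u\|^2\le C\log^3(2+k)\,\varphi(d).
\end{equation}

\emph{Choice of $d$.} Let $\theta=\theta_S$. If
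$e^{2C_3}\varphi(\theta)\ge\operatorname{tr}K$, sending nothing
proves~\eqref{e:main}. Otherwise there is $d\in(\theta,\lambda_1)$ with
$\varphi(d)=e^{2C_3}\varphi(\theta)$. Lemma~\ref{lem:wf} gives
$2R(\theta)-2R(d)\ge C_3p$, so $S'\le S$ by~\eqref{e:Sprime}. Moreover
$k\le16\varphi(d)/d\le16\nu(S)$. Now~\eqref{e:Dd} proves~\eqref{e:main}.

Finally take $S=MP$, so that the code meets the average power constraint.
Lemma~\ref{lem:wf} for the pair $\theta_{MS}\le\theta_S$ gives
\[
\nu(S)\log\frac{D^*(S)}{D^*(MS)}\le\log\frac{1+MS}{1+S}\le\log M.
\]
Together with Proposition~\ref{prop:lb}, this proves~\eqref{e:tx}.
\hfill$\blacksquare$

\section{Comparison with orthogonal channels}\label{sec:orth}
This section proves Theorem~\ref{th:orth}. For long codes, use Berger--Tung
coding with additive Gaussian test channels of variance $d=4N^{-3}$
(see~\cite{WTV}). It achieves distortion at most $d$ with rate
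$\frac14\log\det(I+K/d)\le\log N$ per encoder. This rate is below the capacity
$\frac12\log(1+N^2)$ of each channel.

Now fix a zero-delay code with distortion $D$. We may assume $D\le N^{-5/2}$,
since otherwise the bound holds. The idea is to run the code on two other source
distributions that have the same marginals.

\emph{Auxiliary sources.} For a power of two $T\le N$, divide $[0,1)$ into $N/T$
equal intervals. Under $\mathcal P_T$, one interval is chosen uniformly, and
$x_1,x_2$ are independent and uniform on it. The density is $N/T$ on its support,
where the Gaussian density is at least $Ne^{-1-T^2/4}/(2\sqrt2\pi)$. Hence the
distortion under $\mathcal P_T$ is at most $25e^{T^2/4}D$.

Both marginals are uniform on $[0,1)$, with density at most five times the
Gaussian one. Each encoder therefore uses power at most $10N^2$. Put
$z=(z_1,z_2)$, $a_m=\lfloor Nx_m\rfloor$ and $a=(a_1,a_2)$. Under $\mathcal P_T$,
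\begin{equation}\label{e:chain}
\log(1+10N^2)\ge I(x;z)=I(a;z)+I(x;z\mid a).
\end{equation}

\emph{Fine information.} Given $a$, the pairs $(x_1,z_1)$ and $(x_2,z_2)$ are
independent. This is where orthogonality is used. It gives
\[
I(x;z\mid a)=I(x_1;z_1\mid a_1)+I(x_2;z_2\mid a_2),
\]
which depends only on the marginals and hence not on $T$. Evaluate it at $T=1$.
There $h(x\mid a)=-2\log N$, and the Gaussian maximum-entropy bound gives
$h(x\mid z,a)\le\log(CD)$. So for every $T$,
\[
I(x;z\mid a)\ge\log\frac1{N^2D}-C.
\]

\emph{Coarse information.} Let $T$ be the largest power of two not exceeding
$\sqrt{\log N}$. The distortion under $\mathcal P_T$ is then at most
$25N^{1/4}N^{-5/2}\le25N^{-2}$. The integers $a_m-\lfloor N\hat x_m\rfloor$ have
bounded second moments, and therefore bounded entropies. Thus $H(a\mid z)\le C$,
while $H(a)=\log(NT)$.

Substituting both estimates in~\eqref{e:chain} gives $D\ge T/(CN^3)$. As
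$T\ge\frac12\sqrt{\log N}$, the theorem follows. \hfill$\blacksquare$

The same proof applies to two noiseless links whose alphabet sizes have product
$O(N^2)$. So a zero-delay design that first turns the GMAC into two fixed-rate
bit pipes also has unbounded loss.

\section{Summary and extensions}\label{sec:summary}
On the GMAC, the loss from using neither cooperation nor delay is bounded
independently of the covariance matrix and the SNR. It is $O(\log^3(M+1))$ at
equal received power. In the symmetric case it is bounded independently of $M$ as
well, even at equal transmit power. On orthogonal channels it is unbounded.

Weighted distortions are covered by rescaling the sources. In particular, suppose
that a cooperative code of any length achieves positive distortions
$D_1,\dots,D_M$ at received power $S$. Theorem~\ref{th:general}, applied to the
sources $x_m/\sqrt{D_m}$, gives a zero-delay code of amplitude at most $\sqrt S$
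whose distortions $D_m'$ satisfy $\frac1M\sum_mD_m'/D_m\le C\log^3(M+1)$.

The constants obtained here are far too large for a numerical comparison with the
DQLC, the decoder is an exhaustive search, and the channel is assumed to add its
inputs exactly. It remains open whether the factor $\log^3(1+\nu)$ can be removed
for general $K$. It arises because an encoder may have to serve up to $k$ tests
at each level. We also do not know whether the factor $M^{1/\nu}$
in~\eqref{e:tx} is needed.

\appendix
\begin{lemma}\label{lem:hash}
Let the coordinates of an integer vector $p$ be divided among $k$ encoders, and
let $\mathcal D$ be a nonempty finite set of nonzero integer vectors. There is a
register of size $3k^2|\mathcal D|$ that takes different values at $p$ and $p'$
whenever $p-p'\in\mathcal D$.
\end{lemma}
\begin{IEEEproof}
If $\zeta$ is uniform on the unit cube, then $\langle\zeta,\delta\rangle$ is
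uniform modulo one for each $\delta\in\mathcal D$. By the union bound, some
$\zeta$ keeps all these numbers at distance greater than $1/(3|\mathcal D|)$ from
$\ZZ$. Put $X=3k|\mathcal D|$. Encoder $j$ takes the fractional part of its share
of $\langle\zeta,p\rangle$, multiplies it by $X$ and rounds down. The maxima of
these contributions add up to less than $kX$. If the sums for $p$ and $p'$ are
equal, then $\langle\zeta,p-p'\rangle$ is within $k/X=1/(3|\mathcal D|)$ of an
integer, so $p-p'\notin\mathcal D$.
\end{IEEEproof}
When $\mathcal D$ is empty, the register is omitted.

\begin{theorem}[Batson, Spielman and Srivastava~\cite{BSS}]\label{th:bss}
For any $v_1,\dots,v_M\in\mathbb R^p$ there are weights $\omega_m\ge0$, at most
$4p$ of them nonzero, such that
\[
\sum_mv_mv_m^T\preceq\sum_m\omega_mv_mv_m^T\preceq9\sum_mv_mv_m^T.
\]
\end{theorem}
This is the case $d=4$ of their result, whose general form has $dp$ nonzero
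weights and the factor $(d+1+2\sqrt d)/(d+1-2\sqrt d)$.

\begin{thebibliography}{99}
\bibitem{Gastpar} M. Gastpar, ``Uncoded transmission is exactly optimal for a
simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{LT} A. Lapidoth and S. Tinguely, ``Sending a bivariate Gaussian over a
Gaussian MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~2714--2752, 2010.

\bibitem{Floor2} P. A. Floor, A. N. Kim, N. Wernersson, T. A. Ramstad,
M. Skoglund, and I. Balasingham, ``Zero-delay joint source-channel coding for a
bivariate Gaussian on a Gaussian MAC,'' \emph{IEEE Trans. Commun.}, vol.~60,
2012; arXiv:1101.5716.

\bibitem{FloorM} P. A. Floor, A. N. Kim, T. A. Ramstad, I. Balasingham,
N. Wernersson, and M. Skoglund, ``Zero-delay joint source-channel coding for a
multivariate Gaussian on a Gaussian MAC,'' arXiv:1401.2568, 2014.

\bibitem{FloorJ} P. A. Floor, A. N. Kim, T. A. Ramstad, I. Balasingham,
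N. Wernersson, and M. Skoglund, ``On joint source-channel coding for a
multivariate Gaussian on a Gaussian MAC,'' \emph{IEEE Trans. Commun.}, vol.~63,
2015.

\bibitem{Kron} J. Kron, F. Alajaji, and M. Skoglund, ``Low-delay joint
source-channel mappings for the Gaussian MAC,'' \emph{IEEE Commun. Lett.},
vol.~18, 2014.

\bibitem{Fresnedo} \'O. Fresnedo, P. Su\'arez-Casal, and L. Castedo,
``Transmission of spatio-temporal correlated sources over fading multiple access
channels with DQLC mappings,'' \emph{IEEE Trans. Commun.}, vol.~67,
pp.~5604--5617, 2019.

\bibitem{OE} O. Ordentlich and U. Erez, ``Integer-forcing source coding,''
\emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1308.6552.

\bibitem{Liu} Z. Liu, S. Cheng, A. D. Liveris, and Z. Xiong, ``Slepian--Wolf
coded nested lattice quantization for Wyner--Ziv coding: High-rate performance
analysis and code design,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

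\bibitem{Shannon} C. E. Shannon, ``Communication in the presence of noise,''
\emph{Proc. IRE}, vol.~37, pp.~10--21, 1949.

\bibitem{TK} M. Taherzadeh and A. K. Khandani, ``Single-sample robust joint
source-channel coding: Achieving asymptotically optimum scaling of SDR versus
SNR,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{Beaver} D. Beaver, ``Efficient multiparty protocols using circuit
randomization,'' in \emph{Proc. CRYPTO}, 1991.

\bibitem{Catalytic} H. Buhrman, R. Cleve, M. Kouck\'y, B. Loff, and F. Speelman,
``Computing with a full memory: Catalytic space,'' in \emph{Proc. STOC}, 2014.

\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan
sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, pp.~1704--1721, 2012.

\bibitem{BDM} C. Boutsidis, P. Drineas, and M. Magdon-Ismail, ``Near-optimal
column-based matrix reconstruction,'' \emph{SIAM J. Comput.}, vol.~43, 2014.

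\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory},
2nd ed. Wiley, 2006.

\bibitem{Wits} H. S. Witsenhausen, ``On sequences of pairs of dependent random
variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, pp.~100--113, 1975.

\bibitem{WTV} A. B. Wagner, S. Tavildar, and P. Viswanath, ``Rate region of the
quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans. Inf.
Theory}, vol.~54, 2008.
\end{thebibliography}
\end{document}
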